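# Lossless Combination of Prior Knowledge and Data by Multipliers: A Classification and a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controllers can be designed by adding multipliers for prior knowledge to multipliers learnt from data and a disturbance description. We determine when this construction is tight, meaning that, for all plants and data, it certifies every static state feedback with a common quadratic Lyapunov function. All valid multipliers are allowed, and the sets they describe are assumed compact and convex. Unless the plant is known, tightness holds exactly under two conditions. First, either the disturbance is known or there is no prior bound; in the latter case we consider overdetermined data of full rank. Second, the remaining set is a matrix ellipsoid or varies along a single row or column direction. The proof rests on a converse of Parrott's completion theorem.

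The loss can be exponential. For every symmetric convex body in $\mathbb R^n$ used as a pointwise disturbance bound, we give a plant with signal-to-noise ratio $\beta$ for which, under uniform noise and without a prior bound, these multipliers need $\Omega((30\beta)^{-n/2})$ samples. The design problem itself is solvable from $O(\beta^{-1}n\log (2n))$ samples. Finally, joint multipliers on $2n-1$ copies of the uncertainty channels restore tightness for all compact sets.

## I. Introduction

A bound on the disturbance in an experiment is also a bound on the unknown part of the plant. Berberich, Scherer and Allgöwer [1] turned this observation into a general design method. A quadratic constraint, or multiplier, for the disturbance is pulled back through the data equation. It is then added to a multiplier for the prior knowledge and inserted into a linear matrix inequality (LMI). The set of consistent plants never has to be computed.

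Larger multiplier classes give better designs, and one might expect sufficiently large classes to lose nothing. The size of the gap is left open in [1, Section VI]. In this paper, we show that a gap remains even if every valid multiplier is used, except in a short list of cases which we determine.

*Related work*

Without a prior bound, and for a disturbance in a single matrix ellipsoid, the matrix S-lemma gives necessary and sufficient design conditions [2], [3]. Sufficient conditions for pointwise bounds appear in [1], [4]. Recent work treats Frobenius norm bounds by a different S-lemma [5] and studies system analysis under affine priors [6].

Classical results bound the gap of a particular multiplier class [7], or construct classes that approach the cone of all valid multipliers [8]. That cone is lossless for the set on which it is defined, by the full-block S-procedure [9]. Our question is whether it remains lossless when pulled back through data and added to another cone.

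Our geometric tool is a converse of Parrott's theorem [10]. We are not aware of an earlier converse of this kind. Its proof follows the classical idea that a doubly ruled surface is a quadric. Our sample upper bound is a simple instance of the known fast convergence of set membership estimation [11], [12].

*Contribution*

We compare the multiplier test with exact static state-feedback design based on a common quadratic Lyapunov function (CQLF).

1. We classify all tight pairs of a prior and a disturbance set, among compact convex sets described by multipliers and with the option of no prior bound (Theorem 2). In particular, the statement in [1, Section VI] that convex hull disturbance multipliers are tight without a prior bound is incorrect.
2. For symmetric convex pointwise bounds and no prior bound, the cone of all multipliers loses at most a factor $3$ in the noise level. No smaller constant works in all dimensions (Theorem 3).
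3. In the same setting with uniform noise, the loss in sample size can be exponential in the dimension, whatever the shape of the bound (Theorem 4).
4. We characterize which linear copies of the uncertainty channels make joint multipliers tight for all compact sets (Theorem 5).

*Outline*

Section II states the problem, and Section III identifies the information that multipliers extract from data. Section IV contains the classification. Section V quantifies the loss, Section VI removes it, and Section VII concludes. Two geometric lemmas are proved in the appendix.

*Notation*

Symmetric matrices are identified with quadratic forms. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. For a set of matrices, $\mathbf S^\top p=\{S^\top p\mid S\in\mathbf S\}$. A symmetric convex body $\mathcal W=-\mathcal W$ is compact and convex with nonempty interior. Its norm is $\|\cdot\|_{\mathcal W}$, its support function is $h_{\mathcal W}$, and $\mathcal W^N$ is the set of matrices with $N$ columns in $\mathcal W$.

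## II. Problem setup

We consider plants
$$
x_{k+1}=Ax_k+Bu_k+\Delta_{\rm tr}z_k+d_k,\qquad z_k=C_zx_k+D_zu_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $z_k\in\mathbb R^{n_z}$ and known $A,B,C_z,D_z$. The input matrices $B_w$ and $B_d$ of [1] are absorbed into $\Delta_{\rm tr}$ and $d_k$, as in Lemmas 1 and 2 of that paper.

We know that $\Delta_{\rm tr}\in\boldsymbol\Delta_{\rm prior}$. We also observe a trajectory of length $N$ whose disturbance $D_{\rm tr}=[d_0\ \cdots\ d_{N-1}]$ lies in a known set $\mathbf D$. Let $M$ have columns $m_k=x_{k+1}-Ax_k-Bu_k$ and let $Z$ have columns $z_k$. Then $M=\Delta_{\rm tr}Z+D_{\rm tr}$, and the consistent uncertainties are
$$
\boldsymbol\Delta_{\rm com}=\{\Delta\in\boldsymbol\Delta_{\rm prior}\mid M-\Delta Z\in\mathbf D\}.
$$

*Multipliers*

For $\mathbf S\subseteq\mathbb R^{n\times q}$, define the graph cone
$$
\Gamma(\mathbf S)=\{(S^\top p,p)\mid S\in\mathbf S,\ p\in\mathbb R^n\}.
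$$
Let $\mathbf P(\mathbf S)$ be the cone of all quadratic forms that are nonnegative on $\Gamma(\mathbf S)$. Equivalently, $P\in\mathbf P(\mathbf S)$ if
$$
\begin{bmatrix}S^\top\\ I\end{bmatrix}^\top P\begin{bmatrix}S^\top\\ I\end{bmatrix}\succeq0 \tag{2}
$$
for all $S\in\mathbf S$. The set $\mathbf S$ is *described by multipliers* if it contains every $S$ that satisfies (2) for all $P\in\mathbf P(\mathbf S)$.

**Assumption 1.** The set $\mathbf D$ is nonempty, compact, convex and described by multipliers. Either $\boldsymbol\Delta_{\rm prior}$ has the same properties, or there is *no prior bound*, that is, $\boldsymbol\Delta_{\rm prior}=\mathbb R^{n\times n_z}$. In the latter case, $n_z<N$ and only data with $Z$ of full row rank are considered.

The sets in [1, Assumptions 1 and 2] have these properties whenever they are convex.

*Exact design and the multiplier test*

For a gain $K$ and matrices $\mathcal X\succ0$, $Q\succeq0$, let
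$$
F(y,p)=p^\top(Q-\mathcal X)p+\big\|\mathcal X^{1/2}\big((A+BK)^\top p+(C_z+D_zK)^\top y\big)\big\|^2 .
$$
The exact design condition is
$$
F<0\quad\text{on }\Gamma(\boldsymbol\Delta_{\rm com})\setminus\{0\}. \tag{3}
$$
With $\mathcal A(\Delta)=A+BK+\Delta(C_z+D_zK)$, it says that $\mathcal A(\Delta)\mathcal X\mathcal A(\Delta)^\top-\mathcal X+Q\prec0$ for all consistent $\Delta$. A set of uncertainties is *quadratically stabilizable* if this inequality holds on it for some $K$, $\mathcal X$ and $Q=0$. The choice $Q=B_dB_d^\top$ gives the $\mathcal H_2$ design of [1].

The test in [1, Theorem 1] asks for $P\in\mathbf P(\boldsymbol\Delta_{\rm prior})$ and $P_d\in\mathbf P(\mathbf D)$ such that
$$
F(y,p)+P(y,p)+P_d(M^\top p-Z^\top y,\,p)<0\quad\text{for all }(y,p)\ne0. \tag{4}
$$
In practice, one uses tractable subclasses such as diagonal, convex hull or sum-of-squares multipliers. We allow the full cones, so our negative results cover all these subclasses.

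**Definition 1.** The pair $(\boldsymbol\Delta_{\rm prior},\mathbf D)$ is *tight* if (3) implies the existence of multipliers satisfying (4). This is required for all $K,\mathcal X,Q$, all known matrices in (1) with any number of inputs, and all trajectories allowed above.

**Example 1.** Let $n=2$, $\|d_k\|_\infty\le1$ and
$$
x_{k+1}=\tfrac12\mathbf 1\mathbf 1^\top x_k+\Delta_{\rm tr}u_k+d_k,\qquad \Delta_{\rm tr}=\mathbf 1,
$$
with $z_k=u_k$ and no prior bound. The inputs $u_0=u_1=1$ and disturbances $d_0=-d_1=(1,-1)^\top$ give $Z=[1\ 1]$ and $M=2I$. Consistency requires $|\Delta_i|\le1$ and $|2-\Delta_i|\le1$. Hence the data identify the plant exactly, and $K=-\frac12\mathbf 1^\top$ gives $\mathcal A=0$.

Now evaluate (4) at $(y,p)=(0,\mathbf 1)$. We have $F=p^\top Qp\ge0$ and $P\ge0$ there. Also $M^\top p=D^\top p$ for the admissible disturbance $D=\mathbf 1\mathbf 1^\top$, so the last term is nonnegative. Thus (4) is infeasible.

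Here $\mathbf D$ is a polytope and $Z$ has full row rank, so this contradicts case ii) of the tightness statement in [1, Section VI]. The alternative proposed there, which first computes the vertices of $\boldsymbol\Delta_{\rm com}$, is unaffected.

## III. What multipliers learn from data

We first recall the full-block S-procedure [9], with a short proof.

**Lemma 1.** Let $\mathbf S$ be compact, $T$ an injective linear map and $G$ a quadratic form on its domain. There is $P\in\mathbf P(\mathbf S)$ making $G+P\circ T$ negative definite if and only if $G(\zeta)<0$ for all $\zeta\neq0$ with $T\zeta\in\Gamma(\mathbf S)$.

*Proof.* Necessity is immediate. Conversely, $\Gamma(\mathbf S)$ is a closed cone, so $G_\varepsilon=G+\varepsilon\|\cdot\|^2$ is still negative on those $\zeta$ for some $\varepsilon>0$. With the pseudoinverse $T^\dagger$, set
$$
P(\eta)=-G_\varepsilon(T^\dagger\eta)+\tau\|\eta-TT^\dagger\eta\|^2 .
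$$
On the compact set of unit vectors in $\Gamma(\mathbf S)$, the first term is positive wherever the second vanishes. Hence $P$ is positive there for large $\tau$. Moreover, $G+P\circ T=-\varepsilon\|\cdot\|^2$. ∎

Consider the cone
$$
\Gamma_{\rm row}=\{(y,p)\mid y\in\boldsymbol\Delta_{\rm prior}^\top p,\ \ M^\top p-Z^\top y\in\mathbf D^\top p\}.
$$
It contains $\Gamma(\boldsymbol\Delta_{\rm com})$. For each $p$, it imposes only the single row combination $p^\top(M-\Delta Z-D)=0$ of the data equation.

**Lemma 2.** If (4) holds, then $F<0$ on $\Gamma_{\rm row}\setminus\{0\}$. Under Assumption 1, the converse holds if there is no prior bound or if $\mathbf D$ is a singleton.

*Proof.* Both multiplier terms are nonnegative on $\Gamma_{\rm row}$, which proves the first claim. Without a prior bound, take $P=0$ and apply Lemma 1 to $\mathbf D$ and $T(y,p)=(M^\top p-Z^\top y,p)$.

If the prior is compact and $\mathbf D=\{D_0\}$, apply Lemma 1 to the prior and the inclusion map of the subspace $\{(M-D_0)^\top p=Z^\top y\}$. This makes $F+P$ negative definite on that subspace. Finsler's lemma then gives (4) with $P_d(g,p)=-\tau\|g-D_0^\top p\|^2$. ∎

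Any surplus point of $\Gamma_{\rm row}$ can be turned into an apparent uncontrollable mode. To show this, we use a simple observation. If $\|p_0\|=1$, then
$$
\{ap_0^\top\mid a\in\mathcal K\}\ \text{has a CQLF whenever $\mathcal K$ is compact and $|p_0^\top a|<1$ on $\mathcal K$.} \tag{5}
$$
Indeed, for $\mathcal X=p_0p_0^\top+\tau(I-p_0p_0^\top)$ the Lyapunov inequality reads $a^\top\mathcal X^{-1}a<1$, which holds for large $\tau$.

**Lemma 3.** Let $M=\Delta_{\rm tr}Z+D_{\rm tr}$ and $(y_0,p_0)\in\Gamma_{\rm row}$ with $\|p_0\|=1$. The plant
$$
A=p_0p_0^\top,\qquad B=-p_0y_0^\top,\qquad z_k=u_k, \tag{6}
$$
driven by the columns of $Z$ and $D_{\rm tr}$, generates $(M,Z)$. For this plant, (4) is infeasible for all $K,\mathcal X,Q$. Regardless of the data, every compact convex set $\mathbf C$ with $y_0\notin\mathbf C^\top p_0$ is quadratically stabilizable for (6).

*Proof.* We have $F(y_0,p_0)=p_0^\top Qp_0\ge0$, so Lemma 2 rules out (4). By separation and scaling, there is $c$ with $(\Delta^\top p_0-y_0)^\top c\in[-1,0)$ on $\mathbf C$. For $K=cp_0^\top$, we get $\mathcal A(\Delta)=ap_0^\top$ with $a=p_0+(\Delta-p_0y_0^\top)c$ and $p_0^\top a\in[0,1)$. Now apply (5). ∎

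## IV. Tight design conditions

### A. A converse of Parrott's theorem

**Definition 2.** A compact convex set $\mathbf S\subset\mathbb R^{n\times q}$ is *elementary* if it has one of the forms
$$
\{C+L\Theta R\mid\|\Theta\|\le1\},\qquad \{C+ak^\top\mid k\in\mathcal K\},\qquad \{C+kb^\top\mid k\in\mathcal K\}.
$$
Here $C,L,R$ are matrices, $a,b$ are vectors and $\mathcal K$ is a compact convex set of vectors. The first form is a possibly degenerate matrix ellipsoid.

We say that $\mathbf S$ *admits completion on a subspace* $W\subseteq\mathbb R^q$ if the following holds. Whenever $p\in\mathbb R^n$ and $S_1,S_2\in\mathbf S$ satisfy $p^\top(S_1-S_2)W=0$, there is $S\in\mathbf S$ with
$$
p^\top S=p^\top S_1,\qquad (S-S_2)W=0. \tag{7}
$$
The *cross property* is completion on every line $W$. It says that, in any coordinates, an admissible row and an admissible column that agree at their crossing belong to one admissible matrix.

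**Lemma 4.** Let $\mathbf S\subset\mathbb R^{2\times2}$ be compact and convex, have the cross property, and contain two matrices with invertible difference. Then there are $C,L,R$ such that
$$
\max_{S\in\mathbf S}p^\top Sv=p^\top Cv+\|L^\top p\|\,\|Rv\|\quad\text{for all }p,v. \tag{8}
$$

Appendix A contains the proof.

**Theorem 1.** Let $\mathbf S\subset\mathbb R^{n\times q}$ be nonempty, compact, convex and described by multipliers. The following are equivalent:

1. $\mathbf S$ is elementary.
2. $\mathbf S$ admits completion on every subspace.
3. $\mathbf S$ has the cross property.

*Proof.* *1 implies 2.* Parrott's theorem [10] states that a $2\times2$ block matrix with one unspecified block has a contractive completion if its specified block row and block column are contractions. For $S_i=C+L\Theta_iR$, apply it to the row of $\Theta_1$ in direction $L^\top p$ and the restriction of $\Theta_2$ to $RW$. These agree on their overlap.

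For the second form, take $S=S_1$ if $p^\top a\ne0$, and $S=S_2$ otherwise. For the third form, take $S=S_2$ if $b^\top W\neq0$, and $S=S_1$ otherwise.

*2 implies 3* trivially.

*3 implies 1.* Let $V$ be the span of $\mathbf S-\mathbf S$. By convexity, every element of $V$ is a multiple of a difference. A linear space of matrices of rank at most one has a common column direction or a common row direction. In that case $\mathbf S$ has the second or third form. We may therefore assume that some $G\in V$ has rank at least two.

Let $h(p,v)=\max_{S\in\mathbf S}p^\top Sv$ and define
$$
c(p,v)=\tfrac12\big(h(p,v)-h(p,-v)\big),\qquad w(p,v)=\tfrac12\big(h(p,v)+h(p,-v)\big).
$$
Every compression $[p\ p']^\top\mathbf S\,[v\ v']$ inherits the cross property. For a dense set of quadruples $(p,p',v,v')$, the matrix $[p\ p']^\top G[v\ v']$ is invertible, and Lemma 4 applies. On the two planes spanned by such a quadruple, $c$ is bilinear, $w$ satisfies the parallelogram law in each argument, and
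$$
w(p,v)\,w(p',v')=w(p,v')\,w(p',v).
$$
By continuity, these identities hold for all quadruples.

Thus $c(p,v)=p^\top Cv$ for some $C$. Fixing $(p',v')$ with $w(p',v')>0$ shows that $w$ is a product of two seminorms. Both are Euclidean by the parallelogram law. Hence (8) holds for $\mathbf S$.

Let $\mathbf E=\{C+L\Theta R\mid\|\Theta\|\le1\}$. For $S\in\mathbf S$, (8) gives $|p^\top(S-C)v|\le\|L^\top p\|\|Rv\|$. So $S-C$ defines a bilinear form of norm at most one on $\operatorname{im}L^\top\times\operatorname{im}R$, which means $S\in\mathbf E$.

Finally, the compact convex sets $\mathbf S^\top p$ and $\mathbf E^\top p$ have the same support function. Therefore $\Gamma(\mathbf S)=\Gamma(\mathbf E)$. Since $\mathbf S$ is described by multipliers, $\mathbf E\subseteq\mathbf S$. ∎

### B. Classification of tight pairs

**Theorem 2.** Under Assumption 1, the pair $(\boldsymbol\Delta_{\rm prior},\mathbf D)$ is tight if and only if one of the following holds:

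1. $\boldsymbol\Delta_{\rm prior}$ is a singleton.
2. $\mathbf D$ is a singleton and $\boldsymbol\Delta_{\rm prior}$ is elementary.
3. There is no prior bound and $\mathbf D$ is elementary.

For every other pair, there are a plant and a single trajectory such that $\boldsymbol\Delta_{\rm com}$ is quadratically stabilizable, but (4) is infeasible for all $K,\mathcal X,Q$ and all multipliers.

*Proof.* **Sufficiency.** Case 1 follows from Lemma 1 with $T=I$ and $P_d=0$. In the other cases, by Lemma 2, it suffices to show that each $(y,p)\in\Gamma_{\rm row}$ lies in $\Gamma(\boldsymbol\Delta_{\rm com})$.

In case 2, $y=\Delta_1^\top p$ for some $\Delta_1$ in the prior with $p^\top(\Delta_1-\Delta_{\rm tr})Z=0$. Completion on $\operatorname{im}Z$ gives $\Delta$ in the prior with $\Delta^\top p=y$ and $\Delta Z=\Delta_{\rm tr}Z$.

In case 3, $M^\top p-Z^\top y=D_1^\top p$ for some $D_1\in\mathbf D$. Then $p^\top(D_1-D_{\rm tr})$ vanishes on $\ker Z$. Completion gives $D\in\mathbf D$ with $D^\top p=D_1^\top p$ and $D=D_{\rm tr}$ on $\ker Z$. The latter means $D=M-\Delta Z$ for some $\Delta$, which is consistent. Since $Z$ has full row rank, $\Delta^\top p=y$.

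**Necessity.** Three situations remain.

*(a) There is no prior bound and $\mathbf D$ is not elementary.* By Theorem 1, completion fails for some unit vector $p_0$, some line $\mathbb Rv$ and some $S_1,S_2\in\mathbf D$. The vector $r=(S_2-S_1)^\top p_0$ is orthogonal to $v$. It is nonzero, since otherwise $S_2$ would be a completion.

As $n_z<N$, we can choose $Z$ of full row rank with first row $r^\top$ and $Zv=0$. Set $\Delta_{\rm tr}=0$, $D_{\rm tr}=S_2$ and $y_0=e_1$. Then $M^\top p_0-Z^\top y_0=S_1^\top p_0$, so $(y_0,p_0)\in\Gamma_{\rm row}$. If a consistent $\Delta$ satisfied $\Delta^\top p_0=y_0$, then $M-\Delta Z$ would be a completion. Hence Lemma 3 applies with $\mathbf C=\boldsymbol\Delta_{\rm com}$.

*(b) $\mathbf D$ is a singleton and the prior is compact but not elementary.* Take $p_0,v,S_1,S_2$ as above, now for the prior. Set $\Delta_{\rm tr}=S_2$, $Z=v\mathbf 1^\top$ and $y_0=S_1^\top p_0$. Then $(y_0,p_0)\in\Gamma_{\rm row}$, and a consistent $\Delta$ with $\Delta^\top p_0=y_0$ would be a completion. Lemma 3 applies again.

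*(c) Both sets are compact and neither is a singleton.* Choose a unit vector $p_0$ such that neither $\boldsymbol\Delta_{\rm prior}^\top p_0$ nor $\mathbf D^\top p_0$ is a singleton. This excludes only two proper subspaces.

Choose $c$ and $\delta$ such that $s=c^\top y-\delta$ has range $[-1,0]$ on $\boldsymbol\Delta_{\rm prior}^\top p_0$. Let $y(s)$ parametrize, by this coordinate, the line through a minimizer and a maximizer. Fix $0<\varepsilon<1/2$ and take $\Delta_{\rm tr}$ in the prior with $\Delta_{\rm tr}^\top p_0=y(-2\varepsilon^2)$.

Let $g_0,g_1\in\mathbf D^\top p_0$ be at maximal distance, and take $D_{\rm tr}$ with $D_{\rm tr}^\top p_0=g_0$. Apply the scalar input sequence $g_0-g_1\in\mathbb R^N$ to the plant
$$
A=2p_0p_0^\top,\qquad B=(\varepsilon+\varepsilon^2-\delta)p_0,\qquad z_k=cu_k .
$$
For any $y$ and $s=c^\top y-\delta$,
$$
M^\top p_0-Z^\top y=g_0+(s+2\varepsilon^2)(g_1-g_0).
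$$
This vector lies in $\mathbf D^\top p_0$ exactly for $s\in[-2\varepsilon^2,1-2\varepsilon^2]$. Every consistent $\Delta$ therefore has $p_0^\top\Delta c-\delta\in[-2\varepsilon^2,0]$. The gain $K=-2p_0^\top/\varepsilon$ gives $\mathcal A(\Delta)=ap_0^\top$ with $|p_0^\top a|\le2\varepsilon$. By (5), $\boldsymbol\Delta_{\rm com}$ is quadratically stabilizable.

Now suppose (4) holds for some $K,\mathcal X,Q$. Let the random variable $s_1$ equal $-1$ with probability $\varepsilon^2$ and $0$ otherwise, and put $s_2=-2\varepsilon^2-s_1$. The two variables have the same first and second moments.

At $(y(s),p_0)$, each term of (4) is a polynomial of degree at most two in $s$. The prior term is nonnegative at $s_1$, and the data term is nonnegative at $s_2$. Taking expectations gives $\mathbb E F(y(s_1),p_0)<0$. With $\gamma=\varepsilon+\varepsilon^2+s_1$, this implies
$$
\mathbb E\|\mathcal X^{1/2}(2p_0+\gamma K^\top)\|^2<p_0^\top\mathcal Xp_0 .
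$$
However, $\mathbb E\gamma=\varepsilon$ and $\mathbb E\gamma^2=\varepsilon^2(2-\varepsilon^2)$. The minimum of the left side over $K$ is
$$
4\Big(1-\frac{(\mathbb E\gamma)^2}{\mathbb E\gamma^2}\Big)p_0^\top\mathcal Xp_0=\frac{4(1-\varepsilon^2)}{2-\varepsilon^2}\,p_0^\top\mathcal Xp_0>p_0^\top\mathcal Xp_0,
$$
a contradiction. ∎

The last computation is the uncertainty threshold principle of [13]. Since $\varepsilon$ is arbitrary, the test in (c) can fail even though one gain makes all consistent closed-loop spectral radii as small as we like.

Theorem 2 explains the special role of the noise model in [2]. Suppose $n\ge2$, there is no prior bound, and $\mathbf D$ has interior points. Then tightness forces $\mathbf D$ to be a matrix ellipsoid, which a single multiplier already describes. In particular, no pointwise bound $\mathcal W^N$ is tight in this setting.

The same restriction applies to structured priors. For example, an interval of repeated scalar blocks $\delta I_2$ is not elementary. Adding multipliers then loses information even for one noise-free sample.

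## V. The size of the loss

In this section there is no prior bound, and $\mathbf D=\mathcal W^N$ for a symmetric convex body $\mathcal W\subset\mathbb R^n$. Hence, for $p\neq0$,
$$
(y,p)\in\Gamma_{\rm row}\iff |p^\top m_k-y^\top z_k|\le h_{\mathcal W}(p)\ \text{ for all }k. \tag{9}
$$

### A. Loss in the noise level

**Theorem 3.** Let $Z$ have full row rank. If $K,\mathcal X,Q$ satisfy (3) for the consistent set obtained with $3\mathcal W$, then they satisfy (4) for some $P_d\in\mathbf P(\mathcal W^N)$ and $P=0$. For $\mathcal W=[-1,1]^n$ and $N=n\ge2$, the factor $3$ cannot be replaced by any $\kappa\in[1,3-2/n)$, even if $K$ and $\mathcal X$ may be changed.

*Proof.* Let $(y,p)\in\Gamma_{\rm row}$ with $p\ne0$. Choose $a\in\mathcal W$ with $p^\top a=h_{\mathcal W}(p)$ and set
$$
\Delta=\Delta_{\rm tr}+a\,(y-\Delta_{\rm tr}^\top p)^\top/h_{\mathcal W}(p).
$$
Then $\Delta^\top p=y$. By (9), $|(y-\Delta_{\rm tr}^\top p)^\top z_k|\le2h_{\mathcal W}(p)$, so $m_k-\Delta z_k\in d_k+2\mathcal W\subseteq3\mathcal W$. Thus $F(y,p)<0$, and Lemma 2 gives (4).

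For the cube, take $Z=\mathbf 1^\top$, $\Delta_{\rm tr}=0$ and $D_{\rm tr}=\mathbf 1\mathbf 1^\top-2I$. The point given by $p_0=\mathbf 1/\sqrt n$ and $y_0=\sqrt n\,(2-2/n)$ satisfies (9). Consistency with $\kappa\mathcal W$ forces $\Delta_i\le\kappa-1$ for every $i$, and hence $\Delta^\top p_0<y_0$. Lemma 3 completes the proof. ∎

The upper bound concerns the full cone $\mathbf P(\mathcal W^N)$. Tractable subclasses may lose more.

### B. Loss in the number of samples

By (9), the multipliers observe only one-dimensional projections of the disturbance. Every symmetric convex body has a projection that rarely comes close to its extreme values.

**Lemma 5.** For every symmetric convex body $\mathcal W\subset\mathbb R^n$ and $\beta\in(0,1)$, there is a unit vector $p_0$ with
$$
\operatorname{vol}\{d\in\mathcal W\mid p_0^\top d\ge(1-\beta)h_{\mathcal W}(p_0)\}\le(30\beta)^{n/2}\operatorname{vol}\mathcal W .
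$$

The proof is given in Appendix B. For this $p_0$, choose $a\in\mathcal W$ with $p_0^\top a=h_{\mathcal W}(p_0)$, and consider the single-input plant
$$
x_{k+1}=p_0p_0^\top x_k+\Delta_{\rm tr}u_k+d_k,\qquad\Delta_{\rm tr}=\beta a. \tag{10}
$$
Only the input vector is unknown. For inputs of unit size, $\beta=\|\Delta_{\rm tr}\|_{\mathcal W}$ is the signal-to-noise ratio.

**Theorem 4.** Let the $d_k$ in (10) be independent and uniform on $\mathcal W$.

1. For any inputs with $|u_k|\le1$, even if chosen adaptively, the probability that (4) is feasible for some $K,\mathcal X,Q$ and multipliers is at most $2N(30\beta)^{n/2}$.
2. Let $u_k=1$, $\eta\in(0,1)$ and
$$
N\ge\frac4\beta\Big(n\ln(17n)+\ln\frac1\eta\Big). \tag{11}
$$
With probability at least $1-\eta$, every consistent $\Delta$ satisfies $\|\Delta-\Delta_{\rm tr}\|_{\mathcal W}<\beta$, and $\boldsymbol\Delta_{\rm com}$ is quadratically stabilizable.

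*Proof.* The plant is (6) with $y_0=0$.

1\) Suppose $|p_0^\top d_k|\le(1-\beta)h_{\mathcal W}(p_0)$ for all $k$. Then $|p_0^\top m_k|\le h_{\mathcal W}(p_0)$, so $(0,p_0)\in\Gamma_{\rm row}$ and (4) is infeasible by Lemma 3. Lemma 5 and a union bound give the claim.

2\) Put $\varepsilon=\beta/(8n)$ and $\mathcal W'=(1+\varepsilon)\mathcal W$, and measure lengths in $\|\cdot\|_{\mathcal W}$. The sphere of radius $\beta$ contains an $\varepsilon$-net of at most $(1+2\beta/\varepsilon)^n\le(17n)^n$ points.

If some consistent $\Delta$ has distance at least $\beta$ from $\Delta_{\rm tr}$, then by convexity one has distance exactly $\beta$. Some net point $\theta$ then satisfies $d_k\in\theta+\mathcal W'$ for all $k$.

Every chord of $\mathcal W'$ parallel to $\theta$ has length $\ell\le2(1+\varepsilon)$. Its overlap with its translate by $\theta$ has length $\max(\ell-\beta,0)$. By Fubini's theorem,
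$$
\mathbb P(d_k\in\theta+\mathcal W')\le\frac{\operatorname{vol}(\mathcal W'\cap(\theta+\mathcal W'))}{\operatorname{vol}\mathcal W}\le(1+\varepsilon)^n\Big(1-\frac{\beta}{2(1+\varepsilon)}\Big)\le e^{-\beta/4}.
$$
The failure probability is therefore at most $(17n)^ne^{-\beta N/4}\le\eta$. Outside this event, $p_0^\top\Delta>0$ for all consistent $\Delta$, and Lemma 3 gives quadratic stabilizability. ∎

The gain in part 2 only requires the range of $p_0^\top\Delta$ over the consistent set, which two convex programs provide. For fixed $\beta<1/30$, set membership estimation followed by design thus needs exponentially fewer samples than (4).

The lower bound concerns multipliers valid on all of $\mathcal W^N$. It does not apply if that set is replaced by a smaller probabilistic confidence set.

**Example 2.** Take (10) with $\mathcal W=[-1,1]^{10}$, $p_0=\mathbf 1/\sqrt{10}$, $\Delta_{\rm tr}=0.1\cdot\mathbf 1$ and $u_k=1$. The test (4) cannot succeed before a sample with $\mathbf 1^\top d_k>9$ occurs. Such a sample has probability $2^{-10}/10!$. Success with probability $1/2$ therefore requires more than $1.8\cdot10^9$ samples.

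The smallest consistent value of $\Delta_i$ is $0.1-(1-\max_kd_{k,i})$, and the term in parentheses has mean $2/(N+1)$. Apply Markov's inequality to the average of these terms. It shows that $N=39$ samples make $\boldsymbol\Delta_{\rm com}$ quadratically stabilizable with probability at least $1/2$.

## VI. Restoring tightness

The proof of Theorem 2 reveals two separate losses. Only one row combination of the data equation is used at a time, and the prior and the disturbance have separate multipliers. Both can be removed while keeping a multiplier cone that does not depend on the data.

Fix matrices $H_1=I,H_2,\dots,H_r\in\mathbb R^{n\times n}$ and define
$$
\mathbf S_H=\big\{[H_1^\top\Delta\ \cdots\ H_r^\top\Delta\ \ H_1^\top D\ \cdots\ H_r^\top D]\ \big|\ \Delta\in\boldsymbol\Delta_{\rm prior},\ D\in\mathbf D\big\}.
$$
With $g_j=M^\top H_jp-Z^\top y_j$, we ask for $P\in\mathbf P(\mathbf S_H)$ such that
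$$
F(y_1,p)+P(y_1,\dots,y_r,g_1,\dots,g_r,p)<0\quad\text{for all }(y_1,\dots,y_r,p)\neq0. \tag{12}
$$
As for (4), a Schur complement makes this inequality linear in $\mathcal X$, $K\mathcal X$ and $P$.

**Theorem 5.** Condition (3) is equivalent to feasibility of (12), for all $n_z$ and $N$, all compact priors and disturbance sets, and all plants and trajectories, if and only if
$$
\operatorname{span}\{H_1p,\dots,H_rp\}=\mathbb R^n\quad\text{for all }p\ne0. \tag{13}
$$
This requires $r\ge n$ and can be achieved with $r=2n-1$.

*Proof.* By Lemma 1, (12) is feasible exactly if $F(\Delta^\top p,p)<0$ whenever $p\ne0$, $\Delta\in\boldsymbol\Delta_{\rm prior}$ and $D\in\mathbf D$ satisfy
$$
(M-\Delta Z-D)^\top H_jp=0,\qquad j=1,\dots,r. \tag{14}
$$
Under (13), condition (14) is the full data equation. This proves the equivalence with (3).

If (13) fails, there are unit vectors $a,p_0$ with $a^\top H_jp_0=0$ for all $j$. Let $\mathcal W$ be the Euclidean unit ball, and take
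$$
\boldsymbol\Delta_{\rm prior}=\mathcal W,\quad \mathbf D=\mathcal W^2,\quad Z=[1\ 1],\quad \Delta_{\rm tr}=0,\quad D_{\rm tr}=[a\ \ {-a}].
$$
Then $\boldsymbol\Delta_{\rm com}=\{0\}$. However, $\Delta=p_0$ and $D=-[p_0\ p_0]$ satisfy (14) at $p_0$. For the plant (6) with $y_0=1$, we have $F(1,p_0)\ge0$, so (12) is infeasible. Yet $\{0\}$ is quadratically stabilizable by Lemma 3.

Finally, let the $H_j$ be the $2n-1$ matrices with ones on a single diagonal and zeros elsewhere. The numbers $a^\top H_jp$ are the coefficients of $(\sum_ia_it^{-i})(\sum_ip_it^i)$. They cannot all vanish if $a$ and $p$ are nonzero, which proves (13). ∎

We do not claim that the full cone $\mathbf P(\mathbf S_H)$ is tractable. The next example shows that a small subclass can already remove the exponential loss.

**Example 3.** Let $\mathcal W$ be the Euclidean unit ball. Let the $H_j$ consist of $I$ and the matrices $e_ie_l^\top-e_le_i^\top$ with $i<l$. Lagrange's identity gives $\sum_j(d^\top H_jp)^2=\|d\|^2\|p\|^2$. Hence
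$$
P=\sum_k\lambda_k\Big(\|p\|^2-\sum_jg_{j,k}^2\Big),\qquad\lambda_k\ge0, \tag{15}
$$
is valid, with or without a prior bound. Omitting the terms with $j\ge2$ gives the diagonal multipliers of [1], so the number of decision variables is unchanged. Weighted sums of squared residuals are classical in set membership estimation [14], and a related use of Frobenius norm bounds appears in [5].

Consider (10) with $u_k=1$. Let $\bar m$ and $\rho\le1$ be the center and radius of the smallest ball containing all $m_k$. Write $\bar m$ as a convex combination of points $m_k$ on its boundary, and let the $\lambda_k$ be these weights times $\tau>0$. Then (15) becomes
$$
\tau\Big((1-\rho^2)\|p\|^2-\sum_j(y_j-\bar m^\top H_jp)^2\Big).
$$
By the S-lemma (Finsler's lemma if $\rho=1$), (12) is feasible whenever the ball with center $\bar m$ and radius $\sqrt{1-\rho^2}$ is quadratically stabilizable.

The ball with center $\bar m$ and radius $1-\rho$ consists of consistent uncertainties. Suppose all consistent uncertainties lie within $\beta^2/8$ of $\Delta_{\rm tr}$. Then $\|\bar m-\Delta_{\rm tr}\|\le\beta^2/8$ and $\sqrt{1-\rho^2}\le\beta/2$. The larger ball thus avoids the hyperplane $p_0^\top\Delta=0$, and Lemma 3 applies.

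The net argument in Theorem 4 works for any radius in $(0,1)$. Consequently, (12) with the multipliers (15) is feasible with probability at least $1-\eta$ once $N\ge32\beta^{-2}(n\ln(17n)+\ln(1/\eta))$.

## VII. Conclusion

For compact convex multiplier descriptions, we have determined when adding prior and learnt multipliers recovers exact CQLF design. Apart from a known plant, this happens only if the disturbance is known or the prior bound is absent, and the remaining set is elementary. In all other cases, enlarging the two multiplier classes cannot close the gap.

For symmetric pointwise bounds without a prior bound, the full cone loses at most a factor $3$ in the noise level, yet it can require exponentially more samples. Joint multipliers on copies of the uncertainty channels are tight for all compact sets. The conservatism of the CQLF itself is a separate question, which we have not addressed.

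## Appendix

### A. Proof of Lemma 4

Let $V$ be the span of $\mathbf S-\mathbf S$, let $K_p=\mathbf S^\top p$, and write $a^\perp=(-a_2,a_1)^\top$. For $v\ne0$ and $x\in\mathbf Sv$, consider the fiber $\mathbf F=\{S\in\mathbf S\mid Sv=x\}$. The cross property says that
$$
\mathbf F^\top p=\{y\in K_p\mid y^\top v=p^\top x\}\quad\text{for all }p. \tag{16}
$$

We use fibers of a special kind. Let $p_0\ne0$, and suppose $y\mapsto y^\top v$ has a unique maximizer $y_0=S_*^\top p_0$ on $K_{p_0}$, where $S_*\in\mathbf S$. Take $x=S_*v$. Then every $S\in\mathbf F$ satisfies $S^\top p_0=y_0$, so
$$
\mathbf F\subseteq S_*+\mathbb R\,p_0^\perp(v^\perp)^\top. \tag{17}
$$
For fixed $p_0$, the maximizer is unique for all but countably many directions $v$.

**Step 1: $\dim V=4$.**

Suppose $\dim V\le2$. The determinant is a nonzero quadratic form on $V$, so the nonzero singular elements of $V$ lie on at most two lines. Take $S_1,S_2\in\mathbf S$ with invertible difference. The relation $p^\top(S_1-S_2)v=0$ is a bijection between directions $p$ and directions $v$.

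We can therefore satisfy this relation with $p$ and $v$ outside the left and right kernels of all nonzero elements of $V$. A completion $S$ as in (7) must then equal both $S_1$ and $S_2$, which is impossible.

Suppose $\dim V=3$, so $V=\{S\mid\operatorname{tr}(G^\top S)=0\}$ with $G\neq0$. We have $V^\top p=\mathbb R^2$ unless $G=pb^\top$ for some $b$, and $Vv=\mathbb R^2$ unless $G=av^\top$ for some $a$. Each exception concerns at most one direction.

Choose $p_0$ with $G^\top p_0^\perp\ne0$. Then choose $v$ with a unique maximizer on $K_{p_0}$, with $Vv=\mathbb R^2$, and with $(p_0^\perp)^\top Gv^\perp\ne0$. The direction in (17) is not in $V$, so $\mathbf F$ is a single point.

As $S_0$ ranges over the relative interior of $\mathbf S$, the vectors $S_0v$ fill an open set. We can thus choose $S_0$ such that $p=(x-S_0v)^\perp$ is nonzero and $V^\top p=\mathbb R^2$. The line in (16) then passes through the interior point $S_0^\top p$ of $K_p$. So the right side of (16) is a nondegenerate segment, a contradiction.

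**Step 2: two families of boundary matrices.**

Define the compact sets
$$
\mathbf B_\pm=\{S\in\mathbf S\mid\pm\det(S-S')\ge0\text{ for all }S'\in\mathbf S\}.
$$
We claim that
$$
K_p=\operatorname{conv}(\mathbf B_+^\top p)=\operatorname{conv}(\mathbf B_-^\top p)\quad\text{for all }p\neq0. \tag{18}
$$

Let $y_0$ be an exposed point of $K_{p_0}$, exposed by $v$. By (17), its fiber is a segment $[S_1,S_2]$. For any interior point $S_0$ of $\mathbf S$, we have $p_0^\top S_0v<p_0^\top x$. Hence $p=(x-S_0v)^\perp$ is nonzero.

The point $S_0^\top p$ is interior to $K_p$ and lies on the line in (16). It therefore lies strictly between $S_1^\top p$ and $S_2^\top p$. This line has direction $v^\perp$, so the two numbers
$$
p^\top(S_i-S_0)v^\perp=\det\big[\,x-S_0v\ \ \ (S_i-S_0)v^\perp\big]=\|v\|^2\det(S_i-S_0),\qquad i=1,2,
$$
are nonzero and have opposite signs.

This holds for every $S_0$ in the interior of $\mathbf S$, which is connected and dense in $\mathbf S$. Hence one endpoint belongs to $\mathbf B_+$ and the other to $\mathbf B_-$. Both satisfy $S_i^\top p_0=y_0$. By Straszewicz's theorem, a compact convex set is the closed convex hull of its exposed points. This proves (18).

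**Step 3: the two families are circles.**

For $S\in\mathbf B_+$ and $S'\in\mathbf B_-$, the number $\det(S-S')=\det(S'-S)$ is both nonnegative and nonpositive. Thus
$$
\det(S-S')=0. \tag{19}
$$
Let $V_\pm$ be the span of $\mathbf B_\pm-\mathbf B_\pm$. The determinant is a nondegenerate quadratic form on $\mathbb R^{2\times2}$. Taking differences in both arguments of (19) shows that $V_+$ and $V_-$ are orthogonal for this form. Their dimensions therefore sum to at most four.

By (18), $V_\pm^\top p=\mathbb R^2$ for every $p\ne0$. So both spaces have dimension two, and all their nonzero elements are invertible. An element of $V_+\cap V_-$ has zero determinant and must vanish. The affine hulls of $\mathbf B_+$ and $\mathbf B_-$ thus meet in one point $C$, which we translate to the origin.

For a basis $G_1,G_2$ of $V_+$, the matrix $G_1^{-1}G_2$ has no real eigenvalue. It is therefore similar to a scaled rotation. A transformation $S\mapsto L^{-1}SR^{-1}$, which preserves (18) and (19), turns $V_+$ into the space of scaled rotations. Its orthogonal complement $V_-$ becomes the space of scaled reflections.

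Identify $\mathbb R^2$ with $\mathbb C$. The transposed elements of $\mathbf B_+$ and $\mathbf B_-$ act as $p\mapsto\sigma p$ and $p\mapsto\sigma'\bar p$, with $\sigma\in\Sigma_+$ and $\sigma'\in\Sigma_-$ for compact sets $\Sigma_\pm\subset\mathbb C$. Equation (19) reads $|\sigma|=|\sigma'|$. Hence both sets lie on one circle about the origin, of radius $\rho>0$.

Comparing extreme points in (18) gives $\Sigma_+p^2=\Sigma_-$ whenever $|p|=1$. Both sets must therefore be the whole circle, and $K_p$ is the centered disc of radius $\rho|p|$. Undoing the transformation and absorbing $\rho$ into $L$ gives (8). ∎

### B. Proof of Lemma 5

We use Klartag's exponential tilting argument [15]. We also use Kuperberg's bound [16]: every symmetric convex body and its polar $\mathcal W^\circ=\{\xi\mid h_{\mathcal W}(\xi)\le1\}$ satisfy $\operatorname{vol}\mathcal W\cdot\operatorname{vol}\mathcal W^\circ\ge\pi^n/n!$.

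Let $f_\xi$ be the probability density on $\mathcal W$ proportional to $e^{\xi^\top x}$, and let $C_\xi$ be its covariance. The mean of $f_\xi$ is the gradient of the strictly convex function $\xi\mapsto\ln\int_{\mathcal W}e^{\xi^\top x}dx$. This gradient map is injective, takes values in $\mathcal W$ and has Jacobian $C_\xi$. Hence
$$
\int_{\mathbb R^n}\det C_\xi\,d\xi\le\operatorname{vol}\mathcal W .
$$
With $t=n/(2\beta)$, there is consequently a nonzero $\xi\in t\mathcal W^\circ$ such that
$$
\det C_\xi\le\frac{\operatorname{vol}\mathcal W}{t^n\operatorname{vol}\mathcal W^\circ}\le(\operatorname{vol}\mathcal W)^2\Big(\frac n{\pi t}\Big)^n .
$$

Let $\mathsf H$ be the differential entropy of $f_\xi$. A Gaussian maximizes entropy for a given covariance, so
$$
e^{\mathsf H}\le(2\pi e)^{n/2}\sqrt{\det C_\xi}\le(4e\beta)^{n/2}\operatorname{vol}\mathcal W .
$$
Let $\mathcal C=\{x\in\mathcal W\mid\xi^\top x\ge(1-\beta)h_{\mathcal W}(\xi)\}$. Since $h_{\mathcal W}(\xi)\le t$,
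$$
e^{\mathsf H}\ge\frac1{\max f_\xi}=\int_{\mathcal W}e^{\xi^\top x-h_{\mathcal W}(\xi)}dx\ge e^{-n/2}\operatorname{vol}\mathcal C .
$$
Combining the two bounds gives $\operatorname{vol}\mathcal C\le(4e^2\beta)^{n/2}\operatorname{vol}\mathcal W$. As $4e^2<30$, the vector $p_0=\xi/\|\xi\|$ has the required property. ∎
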